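\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\xs}{x^{\star}}

\title{\bf A Short Proof of Safety and Regret for\\ Stochastic Conservative Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative learner must always keep its cumulative reward above a fixed fraction of a baseline's. Lin, Lee, Jubery, Moothedath, Sarkar, and Ganapathysubramanian studied this requirement for linear bandits in which only the distribution of the context is visible. Their main theorem says that conservative linear UCB is safe and that its regret is of the order of linear UCB's plus a constant. We give a short proof that uses only Ville's inequality, Hoeffding's lemma, and linear algebra. Its key step is that the confidence ellipsoid contains a segment running from the true parameter toward the origin. One end of the segment gives optimism, and the other gives safety at the realized contexts. As printed, the theorem is false, because the initial confidence set is unbounded and the radius ignores the randomness of the context. We give a counterexample, correct the initial set and two constants in the radius, and prove both conclusions for all horizons at once. Our constants are explicit, and the third term of the original regret bound is not needed.
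\end{abstract}

\section{Introduction}
Learning systems are often brought in to replace a strategy that already works, and their users will not accept large losses during exploration. They may also have to act on a forecast. A grower, for example, chooses a seed before the season's weather is known, and wants to earn nearly as much as the usual seed would give. Lin et al.~\cite{lin} model this as a linear contextual bandit with a hidden context and a baseline constraint. Their main result \cite[Theorem~2]{lin} states that, with high probability, a conservative upper confidence bound (UCB) algorithm never violates the constraint and has regret $O(d\sqrt T\log T)$ plus terms independent of the horizon $T$.

Their argument combines five propositions taken from earlier papers with two lemmas and a long derivation of a lower bound on the number of baseline rounds. One of the imported results, the upper bound on that number \cite[Theorem~5]{kaz}, has a long proof of its own. We give a direct proof that assumes none of these statements. The contributions are as follows.

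\begin{itemize}
\item We obtain the validity of the confidence sets and the safety of the algorithm from a single identity (Proposition~\ref{prop:segment}). Safety holds at the realized contexts, although the test uses only expected features.
\item We bound the number of baseline rounds by a short computation (Theorem~\ref{th:count}). It needs no optimization lemma, and no lower bound on that number is used.
\item We deduce the main theorem with explicit constants (Theorem~\ref{th:main}).
\item We show that the printed initialization and the printed radius each make the theorem false (Proposition~\ref{prop:counter}). Any proof therefore has to change both.
\end{itemize}

Section~\ref{sec:not} fixes the model and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:sol} describes the algorithm and proves safety, and Section~\ref{sec:reg} bounds the regret. Section~\ref{sec:ex}, which the proof does not use, contains the counterexample. Section~\ref{sec:con} concludes.

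\section{Notations and Problem Formulation}\label{sec:not}
An action $x\in\X$ and a context $c$ have a known feature vector $\phi_{x,c}\in\bR^d$ and reward $r(x,c)=\ip{\phi_{x,c}}{\ts}$, where $\ts$ is unknown. In round $t$, an adversary, who may use the past, announces a context distribution $\mu_t$, and a baseline policy suggests an action $b_t$. The learner plays $x_t$ and observes $y_t=r(x_t,c_t)+\eta_t$.

Let $\F_{t-1}$ be generated by the first $t-1$ rounds and by everything the learner sees and decides in round $t$ before receiving $y_t$. The context is hidden: given $\F_{t-1}$, the law of $c_t$ is $\mu_t$.

\begin{assume}\label{as:noise}
For all $t$ and $\zeta\in\bR$, $\ \E[e^{\zeta\eta_t}\mid\F_{t-1},c_t]\le e^{\zeta^2\sigma^2/2}$.
\end{assume}

\begin{assume}\label{as:bound}
There are $A,D>0$ with $\norm{\ts}_2\le A$, $\norm{\phi_{x,c_t}}_2\le D$, and $r(x,c_t)\in[0,1]$ for all $x$ and $t$.
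\end{assume}

All rewards thus lie in $[0,\omega]$, where $\omega=\min\{1,AD\}$. Write $\bar\psi_{x,\mu}=\E_{c\sim\mu}[\phi_{x,c}]$, and let $\xs_t$ maximize $\ip{\bar\psi_{x,\mu_t}}{\ts}$ over $\X$. As usual, maxima over actions are assumed to be attained, with ties broken measurably. Put $\rho_t=r(b_t,c_t)$. Given $\alpha\in(0,1)$, the learner wants a small regret
\[
\R_T=\sum_{t=1}^T\big(r(\xs_t,c_t)-r(x_t,c_t)\big)
\]
subject to the performance constraint
\begin{equation}\label{eq:constraint}
\sum_{i=1}^t r(x_i,c_i)\ge(1-\alpha)\sum_{i=1}^t\rho_i\qquad\text{for all }t\ge1.
\end{equation}

The baseline rewards are taken as known in \cite{lin}. We need only that, before acting in round $t$, the learner knows $\rho_1,\dots,\rho_{t-1}$ and a number $u_t\in[\rho_t,\omega]$. When $\rho_t$ is known at that point, $u_t=\rho_t$ gives the test of \cite{lin}. When $\rho_t$ varies with the still hidden context, one can take $u_t=\omega$.

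Fix $\delta\in(0,1)$ and a regularizer $\lambda\ge D^2$. (The proof in \cite{lin} requires $\lambda\ge\max\{1,D^2\}$ through its Proposition~4.) Set $a=\lambda/D^2\ge1$ and $\kappa=A\sqrt\lambda+\sigma$, so that
\begin{equation}\label{eq:scale}
\omega\le\omega\sqrt a\le A\sqrt\lambda\le\kappa.
\end{equation}
We write $\norm{z}_V=\sqrt{z^\top Vz}$ and $z_+=\max\{z,0\}$.

\section{Related Work}\label{sec:rel}
The standard analysis of linear UCB is that of Abbasi-Yadkori et al.~\cite{aps}. Lemma~\ref{lem:mix} below is the method of mixtures \cite{dkl,aps}, together with its one-sided form (see \cite{how}). Lemma~\ref{lem:ucb} follows the optimism and determinant argument of \cite{aps}. Both are proved here in full. The lower-tail estimate for nonnegative variables is classical (see \cite{mau}), as is the projection inequality \eqref{eq:proj} (see \cite{zan}). Kirschner and Krause~\cite{kk} introduced context distributions. Treating the hidden context as extra noise, and enlarging the radius accordingly, is their idea.

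Conservative bandits were introduced by Wu et al.~\cite{wu} and extended to linear rewards by Kazerouni et al.~\cite{kaz}, whose test is the one used in \cite{lin}. From these papers we take the idea of examining the last baseline round. Yang et al.~\cite{yang} simplified such analyses, for their own algorithms and a baseline of fixed value, by maximizing a quadratic. We use that step too. Garcelon et al.~\cite{gar} remark that the uncertainty in the test has square-root order, and they replace the test by one with an explicit martingale margin. Du et al.~\cite{du} obtain sample-path safety by testing the observed rewards directly. Deb et al.~\cite{deb} give a short count of fallback rounds for dueling bandits, where those rounds are informative.

These later analyses concern other algorithms and have no hidden contexts. When the context is hidden, having $\ts$ in the confidence set certifies only the learner's context-averaged reward, whereas \eqref{eq:constraint} involves the realized contexts. This step is not addressed in \cite{lin}. Our segment argument supplies it without adding a margin to the test, and we do not know of an earlier use of that argument.

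\section{Solution Approach: A Segment in the Confidence Set}\label{sec:sol}
Let $S_t$ be the set of rounds up to $t$ in which the optimistic proposal was accepted, and let $S^b_t$ be the set of the remaining (baseline) rounds. Put $m_t=|S_t|$ and $n_t=|S^b_t|$. Let $\psi_i$ be the expected feature of the proposal in round $i$, and let $\ell_t=\sum_{i\in S_t}\psi_i$.

\medskip
\noindent{\bf Algorithm 1} (conservative linear UCB with context distributions \cite{lin}). In round $t=1,2,\dots$:
\begin{enumerate}
\item Choose $(x'_t,\tilde\theta_t)$ maximizing $\ip{\bar\psi_{x,\mu_t}}{\theta}$ over $\X\times\B_t$, and set $\psi_t=\bar\psi_{x'_t,\mu_t}$.
\item Compute $L_t=\min_{\theta\in\B_t}\ip{\ell_{t-1}+\psi_t}{\theta}$.
\item Play $x'_t$ if the following test holds, and play $b_t$ otherwise:
\begin{equation}\label{eq:test}
L_t+\sum_{i\in S^b_{t-1}}\rho_i\ge(1-\alpha)\Big(\sum_{i<t}\rho_i+u_t\Big).
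\end{equation}
\end{enumerate}

\noindent{\bf Construction of the confidence set.}
Let $\Phi_t$ have columns $(\psi_i)_{i\in S_t}$. Put $V_t=\lambda I+\Phi_t\Phi_t^\top$ and $\bar\theta_t=V_t^{-1}\sum_{i\in S_t}y_i\psi_i$. For $t\ge1$ define
\begin{gather}
k_t=m_{t-1}+1,\qquad \Lambda_t=\log\frac{3(1+k_t/a)}{\delta},\qquad
\beta_t=(2\sigma+3\omega)\sqrt{d\Lambda_t}+A\sqrt\lambda,\nonumber\\
\B_t=\{\theta\in\bR^d:\norm{\theta-\bar\theta_{t-1}}_{V_{t-1}}\le\beta_t\}.\label{eq:conf}
\end{gather}
This differs from \cite{lin} in two ways. The radius is their formula evaluated at $(2\sigma+3\omega,\delta/3)$ instead of $(\sigma,\delta)$. The formula is also used at $t=1$, where they take $\B_1=\bR^d$.

Note that $m_{t-1}\le m_t\le k_t\le t$, and that $\Lambda_t$ is nondecreasing and exceeds $1$. Since $\Phi_t\Phi_t^\top\preceq V_t$, the matrix $V_t^{-1/2}\Phi_t$ has operator norm at most $1$. That is,
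\begin{equation}\label{eq:proj}
\norm{\Phi_tz}_{V_t^{-1}}\le\norm{z}_2\qquad\text{for all }z\in\bR^{m_t}.
\end{equation}

\medskip
\noindent{\bf Concentration.}
We use two textbook facts. \emph{Ville's inequality} says that a nonnegative supermartingale starting at $1$ ever reaches a level $h>0$ with probability at most $1/h$. \emph{Hoeffding's lemma} says that $\E e^{v(X-\E X)}\le e^{v^2\omega^2/8}$ for $X\in[0,\omega]$ and $v\in\bR$.

\begin{lemma}\label{lem:mix}
Let $N_t\in\bR^p$ and $0\preceq W_t\preceq m_tI$ be adapted, with $N_0=0$. Suppose that $E_t(v)=\exp(\ip{v}{N_t}-\frac12v^\top W_tv)$ is a supermartingale for every $v\in\bR^p$. Then, with probability at least $1-\delta/3$,
\[
\norm{N_t}^2_{(aI+W_t)^{-1}}\le2p\log\frac{3(1+m_t/a)}{\delta}\qquad\text{for all }t\ge0.
\]
If $p=1$ and the hypothesis holds only for $v\ge0$, the same conclusion holds for all $t$ with $N_t\ge0$.
\end{lemma}
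\begin{proof}
The average of $E_t(v)$ over $v\sim\mathcal N(0,I/a)$ is a nonnegative supermartingale starting at $1$. Completing the square shows that it equals
\[
\det(I+W_t/a)^{-1/2}\exp\big(\tfrac12\norm{N_t}^2_{(aI+W_t)^{-1}}\big).
\]
Apply Ville's inequality with $h=3/\delta$, and use $\det(I+W_t/a)\le(1+m_t/a)^p$. In the one-sided case, average $E_t(|v|)$ instead. It is at least $E_t(v)$ whenever $N_t\ge0$.
\end{proof}

Over the accepted rounds, define the realized and mean rewards of the learner and of the benchmark:
\[
G_t=\sum_{i\in S_t}r(x_i,c_i),\quad M_t=\ip{\ell_t}{\ts},\quad
G^\star_t=\sum_{i\in S_t}r(\xs_i,c_i),\quad M^\star_t=\sum_{i\in S_t}\ip{\bar\psi_{\xs_i,\mu_i}}{\ts}.
\]
Also let $Z_t=\sum_{i\in S_t}(y_i-\ip{\psi_i}{\ts})\psi_i$.

\begin{lemma}\label{lem:event}
There is an event $\Ev$ of probability at least $1-\delta$ on which, for all $t\ge1$,
\begin{align}
\norm{Z_{t-1}}_{V_{t-1}^{-1}}&\le(2\sigma+\omega)\sqrt{d\Lambda_t},\label{eq:a}\\
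(M_t-G_t)_+^2&\le2\omega(M_t+a\omega)\Lambda_t,\label{eq:b}\\
G^\star_t-M^\star_t&\le\kappa\sqrt{k_t\Lambda_t}.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:mix} three times. The vector $\psi_i$, the action $\xs_i$, and the outcome of the test in round $i$ are $\F_{i-1}$-measurable. It therefore suffices to check the increment of an accepted round, conditionally on $\F_{i-1}$.

For \eqref{eq:a}, Assumption~\ref{as:noise} and Hoeffding's lemma show that $y_i-\ip{\psi_i}{\ts}$ is sub-Gaussian with parameter $\nu=\sigma+\omega/2$. Take $N_t=Z_t/(\nu D)$ and $W_t=\Phi_t\Phi_t^\top/D^2$, so that $aI+W_t=V_t/D^2$.

For \eqref{eq:b}, a variable $X\in[0,1]$ with mean $q$ satisfies $\E e^{-vX}\le1-vq+v^2q/2\le e^{-vq+v^2q/2}$ for $v\ge0$. Use the one-sided case with $N_t=(M_t-G_t)/\omega$ and $W_t=M_t/\omega$.

For \eqref{eq:c}, Hoeffding's lemma allows $N_t=2(G^\star_t-M^\star_t)/\omega$ and $W_t=m_t$. By \eqref{eq:scale}, this gives $(G^\star_t-M^\star_t)^2\le\frac12\omega^2(a+k_t)\Lambda_t\le\kappa^2k_t\Lambda_t$.
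\end{proof}

\noindent{\bf Safety.}
Let $s_t=(M_t-G_t)_+/M_t\in[0,1]$ be the fraction of the mean reward lost to unlucky contexts, with $s_t=0$ if $M_t=0$. Shrinking $\ts$ by this fraction does not take it out of the confidence set.

\begin{proposition}\label{prop:segment}
On $\Ev$, we have $(1-s)\ts\in\B_t$ for all $t\ge1$ and $0\le s\le s_t$. Consequently $\ts\in\B_t$ for all $t$, and the constraint \eqref{eq:constraint} holds.
\end{proposition}
\begin{proof}
By the definitions of $\bar\theta_{t-1}$ and $Z_{t-1}$,
\[
V_{t-1}\big(\bar\theta_{t-1}-(1-s)\ts\big)=Z_{t-1}+s\,\Phi_{t-1}\Phi_{t-1}^\top\ts-(1-s)\lambda\ts.
\]
The entries of $\Phi_{t-1}^\top\ts$ lie in $[0,\omega]$ and sum to $M_{t-1}\le M_t$, so its Euclidean norm is at most $\sqrt{\omega M_t}$. Taking $V_{t-1}^{-1}$-norms and using \eqref{eq:a}, \eqref{eq:proj}, and $V_{t-1}\succeq\lambda I$ gives
\begin{equation}\label{eq:seg}
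\norm{\bar\theta_{t-1}-(1-s)\ts}_{V_{t-1}}\le(2\sigma+\omega)\sqrt{d\Lambda_t}+s\sqrt{\omega M_t}+(1-s)A\sqrt\lambda.
\end{equation}
By \eqref{eq:b}, $s^2(M_t-a\omega)\le(sM_t)^2/(M_t+a\omega)\le2\omega\Lambda_t$. With \eqref{eq:scale}, this gives $s\sqrt{\omega M_t}\le\omega\sqrt{2\Lambda_t}+sA\sqrt\lambda$. So the right side of \eqref{eq:seg} is at most $\beta_t$, which proves the first claim.

If round $t$ is accepted, then $\ell_t=\ell_{t-1}+\psi_t$, and hence $L_t\le\ip{\ell_t}{(1-s_t)\ts}=(1-s_t)M_t\le G_t$. Since $u_t\ge\rho_t$, the test \eqref{eq:test} implies \eqref{eq:constraint} at time $t$. A baseline round increases the slack in \eqref{eq:constraint} by $\alpha\rho_t\ge0$. The constraint follows for all $t$ by induction.
\end{proof}

\section{Regret Analysis}\label{sec:reg}
The rest of the proof is deterministic on $\Ev$. We make the same assumption on the baseline as \cite{lin}.

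\begin{assume}\label{as:gap}
There are $0\le\Delta_\ell\le\Delta_h$ and $0<r_\ell\le r_h$ such that $\Delta_\ell\le r(\xs_t,c_t)-\rho_t\le\Delta_h$ and $r_\ell\le\rho_t\le r_h$ for all $t$.
\end{assume}

Put $\gamma=\Delta_\ell+\alpha r_\ell$ and $H_t=d\kappa\Lambda_t\sqrt{k_t}$. Then $\gamma\le r(\xs_t,c_t)\le\omega\le\kappa\le H_t$. By \eqref{eq:scale}, $\beta_i\le4\kappa\sqrt{d\Lambda_t}$ for $i\le t$. Since $\ts\in\B_i$ on $\Ev$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:width}
|\ip{z}{\theta-\ts}|\le8\kappa\sqrt{d\Lambda_t}\,\norm{z}_{V_{i-1}^{-1}}\qquad(i\le t,\ \theta\in\B_i,\ z\in\bR^d).
\end{equation}
Write $w_i=\norm{\psi_i}_{V_{i-1}^{-1}}$, and note that $w_i\le D/\sqrt\lambda\le1$.

\begin{lemma}\label{lem:ucb}
On $\Ev$, for all $t\ge1$, we have $G^\star_t-M_t\le13H_t$ and $\R_t\le15H_t+n_t\Delta_h$.
\end{lemma}
\begin{proof}
An accepted round $i$ multiplies $\det V_{i-1}$ by $1+w_i^2$. Since $w_i^2\le2\log(1+w_i^2)$,
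\[
\sum_{i\in S_t}w_i^2\le2\log\det(V_t/\lambda)\le2d\log(1+m_t/a)\le2d\Lambda_t.
\]
As $\ts\in\B_i$, Step~1 ensures $\ip{\bar\psi_{\xs_i,\mu_i}}{\ts}\le\ip{\psi_i}{\tilde\theta_i}$. By \eqref{eq:width} and Cauchy--Schwarz,
\[
M^\star_t-M_t\le\sum_{i\in S_t}\ip{\psi_i}{\tilde\theta_i-\ts}\le8\kappa\sqrt{d\Lambda_t}\,\sqrt{2dk_t\Lambda_t}\le12H_t.
\]
Adding \eqref{eq:c} gives the first claim. Next, \eqref{eq:b}, \eqref{eq:scale}, and $M_t\le\omega k_t$ give $M_t-G_t\le2\kappa\sqrt{k_t\Lambda_t}\le2H_t$. The second claim follows because $\R_t\le G^\star_t-G_t+n_t\Delta_h$.
\end{proof}

\begin{theorem}\label{th:count}
Let $Q=d\kappa/(\gamma\sqrt\delta)\ge1$. On $\Ev$, for all $T\ge1$,
\[
n_T\le1+\frac{(54\,d\kappa)^2}{\alpha r_\ell\,\gamma}\log^2(100Q).
\]
\end{theorem}
\begin{proof}
Assume $n_T\ge1$, and let $\tau\le T$ be the last baseline round. Write $m,k,\Lambda,H$ for the values at time $\tau$. Then $S_\tau=S_{\tau-1}$, $k=m+1$, and $\tau=m+n_T$.

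Applying \eqref{eq:proj} to the all-ones vector gives $\norm{\ell_{\tau-1}+\psi_\tau}_{V_{\tau-1}^{-1}}\le\sqrt m+1\le\sqrt{2k}$. Also $\ip{\psi_\tau}{\ts}\ge0$. Using \eqref{eq:width}, Lemma~\ref{lem:ucb}, and Assumption~\ref{as:gap} in turn,
\[
L_\tau\ge M_\tau-12H\ge G^\star_\tau-25H\ge\sum_{i\in S_{\tau-1}}\rho_i+m\Delta_\ell-25H.
\]
The test \eqref{eq:test} failed at $\tau$, so $\alpha\sum_{i<\tau}\rho_i+m\Delta_\ell\le25H+u_\tau\le26H$. Use $\rho_i\ge r_\ell$ and add $\gamma\le H$ to obtain
\begin{equation}\label{eq:key}
\alpha r_\ell(n_T-1)+\gamma k\le27\,d\kappa\Lambda\sqrt k.
\end{equation}
Completing the square in $\sqrt k$ gives $\alpha r_\ell(n_T-1)\le(27d\kappa\Lambda)^2/(4\gamma)$.

It remains to show that $\Lambda\le4\log(100Q)$. Dropping the first term of \eqref{eq:key} gives $\sqrt k\le27d\kappa\Lambda/\gamma$. Since $e^\Lambda\le6k/\delta$ and $\Lambda\le\frac32e^{\Lambda/4}$,
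\[
e^{\Lambda/2}\le27\sqrt6\,Q\Lambda\le100\,Q\,e^{\Lambda/4}.\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Let Assumptions~\ref{as:noise}--\ref{as:gap} hold and let $\lambda\ge D^2$. With probability at least $1-\delta$, Algorithm~1 with the confidence sets \eqref{eq:conf} satisfies the constraint \eqref{eq:constraint} in every round, and for every $T\ge1$,
\begin{equation}\label{eq:main}
\R_T\le15\,d\,(A\sqrt\lambda+\sigma)\sqrt T\,\log\frac{3(1+TD^2/\lambda)}{\delta}+\frac{33\,K_h\Delta_h}{\alpha r_\ell},
\end{equation}
where $K_h$ is the constant of \cite{lin}:
\[
K_h=1+114\,d^2\frac{(A\sqrt\lambda+\sigma)^2}{\Delta_\ell+\alpha r_\ell}\Big[\log\frac{62\,d(A\sqrt\lambda+\sigma)}{\sqrt\delta\,(\Delta_\ell+\alpha r_\ell)}\Big]^2.
\]
\end{theorem}
\begin{proof}
Work on $\Ev$. Proposition~\ref{prop:segment} gives the constraint. For $Q\ge1$ we have $\log(100Q)\le\frac98\log(62Q)$. As $54^2(9/8)^2\le33\cdot114$ and $\alpha r_\ell\le1$, Theorem~\ref{th:count} gives $n_T\le33K_h/(\alpha r_\ell)$. Insert this bound and $k_T\le T$ into Lemma~\ref{lem:ucb}.
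\end{proof}

\noindent{\bf Comparison with the original statement.}
The bound in \cite[Theorem~2]{lin} is
\begin{equation}\label{eq:orig}
O\Big(d\log\Big(\frac{DT}{\lambda\delta}\Big)\sqrt T+\frac{K_h\Delta_h}{\alpha r_\ell}+\frac{K_\ell\sqrt{\log(1/\delta)}}{\sqrt{\alpha r_h(\Delta_h+\alpha r_h)}}\Big),
\qquad K_\ell=d\kappa\log\frac{10\,d\kappa}{\sqrt\delta(\Delta_h+\alpha r_h)}.
\end{equation}
Its first term treats $A,D,\lambda,\sigma$ as constants (see \cite[Proposition~3]{lin}). The two terms of \eqref{eq:main} thus give the first two terms of \eqref{eq:orig}, and the third is not needed. The constant $K_h$ in \eqref{eq:main} uses the original $\sigma$ and $\delta$, so the larger radius costs only an absolute factor.

The proof also covers the printed radius whenever that radius is valid. Lemma~\ref{lem:event} holds for any radius, and the regret argument uses only that lemma, $\ts\in\B_t$, and $\beta_t\le4\kappa\sqrt{d\Lambda_t}$. The printed radius obeys the last inequality. If it is used from round $1$ on, then \eqref{eq:main} holds on $\Ev\cap\{\ts\in\B_t\text{ for all }t\}$.

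\section{Analysis of the Printed Algorithm}\label{sec:ex}
The radius printed in \cite{lin} is $\sigma\sqrt{d\log((1+k_t/a)/\delta)}+A\sqrt\lambda$. It accounts for $\eta_t$ but not for the randomness of $c_t$.

\begin{proposition}\label{prop:counter}
The claim that \eqref{eq:orig} bounds the regret with probability $1-\delta$ is false if $\B_1=\bR^d$ and the set is updated only after accepted rounds, as in \cite{lin}. It is also false if the printed radius is used from round $1$ on.
\end{proposition}
\begin{proof}
Take $d=2$, $A=D=\lambda=1$, $\ts=(\frac45,\frac35)$, and $\eta_t=0$. Fix any $\alpha\in(0,1)$ and $\sigma\in[0,\frac1{20}]$. The contexts are independent, equal to $\frac14$ with probability $\frac16$ and to $1$ otherwise. There are three actions, the last being the baseline:
\[
\phi_{1,c}=(c,0),\qquad\phi_{2,c}=(0,1),\qquad\phi_{b,c}=(0,\tfrac13).
\]
Their mean rewards are $\frac7{10}$, $\frac35$, and $\frac15$. All assumptions hold, with $\Delta_\ell=0$ and $u_t=\rho_t=\frac15$. Take $\delta=1/T$, so that \eqref{eq:orig} is $O(\sqrt T\log T)$. By Hoeffding's inequality, the benchmark earns at least $\frac{13}{20}T$, except with probability at most $e^{-T/200}$.

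If $\B_1=\bR^2$, then $L_1=-\infty$ for every proposal. The test fails and the set is never updated. The baseline is played forever, and the regret is linear.

Now use the printed radius from round $1$. Up to time $T$ it lies between $1$ and $\beta=1+\frac1{10}\sqrt{\log(T+1)}$. The matrices $V_t$ are diagonal. After $j$ plays of action $2$, its optimistic value is at least $\frac{3j}{5(j+1)}+\frac1{\sqrt{j+1}}>\frac35$. The optimistic value of $b$ is a third of that of action $2$, so $b$ is never proposed.

Let $J=\lceil7\beta^2\rceil\le15+0.14\log(T+1)$. With probability at least $6^{-J}\ge6^{-15}(T+1)^{-1/3}$, each of the first $J$ plays of action $1$ that take place has context $\frac14$. After $J$ such plays its optimistic value is at most $\frac15+\beta/\sqrt J<\frac35$, so it is not played again by time $T$. On this event the learner earns at most $\frac35$ in every round. Hence $\R_T\ge T/20$ with probability at least $6^{-15}(T+1)^{-1/3}-e^{-T/200}$, which exceeds $\delta$ for large $T$.
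\end{proof}

\section{Conclusion}\label{sec:con}
We gave a short, self-contained proof of the safety and regret guarantees stated by Lin et al., after correcting the initial confidence set and the radius. One concentration lemma covers all of the randomness. The projection inequality \eqref{eq:proj} is then used twice: it places a shrunken copy of $\ts$ in the confidence set, which gives safety, and it limits the pessimism of the test, which bounds the number of baseline rounds. The resulting regret is of the order of linear UCB's plus a single term independent of the horizon.

\end{document}
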